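\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\ind}{\mathsf 1}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Discrete-time estimation of a linear drift in Gaussian noise with stationary increments: the exact worst-case rate for a square-integrable likelihood weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the discrete-time maximum likelihood estimator in the model $X_t=\theta t+B_t$, $t\in[0,1]$, approaches the continuous-time one. The noise $B$ is a nondegenerate Gaussian process with stationary increments. Following Mishura, Ralchenko and Shklyar, we assume that the covariance operator $\Gamma$ of $dB$ is bounded in $L_2$ and that the equation $\Gamma h=1$ has a solution in $L_2$.
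First, we prove that for $N$ equidistant observations the mean-square distance between the estimators is $o(\log^{-2}N)$. Hence almost sure convergence, previously known along $N=2^n$, holds along all $N$.
Second, we show that no choice of observation times improves this rate. A positive nonincreasing sequence $\rho_N$ bounds the distance from below in some model of this class, for all $N$-point designs, if and only if $\sum\rho_N\log N/N<\infty$.
Further examples show that almost sure convergence can fail if the drift is irregular or the increments are not stationary.
\end{abstract}

\section{Introduction}

A signal of known shape and unknown amplitude in additive Gaussian noise is a standard model in signal processing and finance. Its likelihood theory is simplest when the whole trajectory is available, whereas real data consist of finitely many values. One would like to know how much is lost by sampling.

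Sometimes nothing is lost. If $X_t=\theta t+W_t$, $t\in[0,1]$, with a Wiener process $W$, then the maximum likelihood estimator (MLE) of $\theta$ is $X_1$. For noises with memory the situation is different. For example, for fractional Brownian motion $B^H$ the MLE is proportional to $\int_0^1(t(1-t))^{1/2-H}\,dX_t$, see \cite{NVV}, and so it depends on the entire path.

We consider the model
\begin{equation}\label{model}
X_t=\theta G(t)+B_t,\qquad G(t)=\int_0^tg(s)\,ds,\qquad t\in[0,1],
\end{equation}
with a centered Gaussian noise $B$. Mishura, Ralchenko and Shklyar \cite{AJS,NA,MRS} studied it under the assumption that $g=\Gamma h$ for some $h\in L_2[0,1]$, where $\Gamma$ is the bounded covariance operator of $dB$. They showed that the MLE $\hat\theta^{(N)}$ based on $N$ equidistant observations converges to the continuous-time MLE $\hat\theta$ in mean square, and almost surely along $N=2^n$ \cite[Theorem~4]{MRS}. They also verified the assumption for several fractional noises, including a sum of two independent fractional Brownian motions. Their theorem gives no rate.

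We determine how far this theorem can be improved when the drift is linear and the noise has stationary increments. Under the same assumption,
\[
\E\bigl(\hat\theta^{(N)}-\hat\theta\bigr)^2=o\bigl(\log^{-2}N\bigr).
\]
Our main result is a matching lower bound, in the form of an exact series test. It holds for \emph{every} choice of $N$ observation times and every function of the observations. Thus $\exp(o(1/\varepsilon))$ observations always suffice to reproduce $\hat\theta$ with root-mean-square error $\varepsilon$, and for some noises of this class $\exp(\varepsilon^{-1+o(1)})$ observations are necessary.

The approximation of a continuous-time estimator by finite designs goes back to Sacks and Ylvisaker \cite{SY}; see also \cite{Ritter,DKZ,DPZ}. That theory gives power rates for covariances of prescribed local regularity, and uses the same projection formula as we do. A numerical method for computing $h$ in the model with two fractional Brownian motions was recently developed in \cite{MRY}. For the different problem of a growing observation interval we refer to \cite{Gin}. Slow convergence is easy to obtain with an irregular $g$, already for Wiener noise, but in our lower bound $g\equiv1$. We are not aware of an earlier rate valid for the whole class above, or of a logarithmic lower bound within it.

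The upper bound adapts the IMS localization formula \cite[Theorem~3.2]{CFKS} to the Haar basis. The lower bound combines the Rudin--Shapiro polynomials \cite{Rudin59} with the sampling theorem of de Branges and Clark \cite{dB,Clark}. Expansions of Gaussian processes over the zeros of an entire function, of the type used here, come from Krein's spectral theory; see \cite{DvZ} for fractional Brownian motion.

Section~\ref{s:est} introduces the estimators, and Section~\ref{s:rate} contains the two bounds. In Section~\ref{s:app} we treat particular noises and show that the hypotheses on the drift and on the increments cannot be dropped. The two key estimates are proved in the appendices.

\section{Drift parameter estimators for discrete-time and continuous-time observations}\label{s:est}

Any fixed observation interval can be rescaled to $[0,1]$, and all our assumptions concern this interval only. We suppose throughout that $B_0=0$ and that the finite-dimensional distributions of $\{B_t,\,0<t\le1\}$ are nonsingular. The inner product and the norm of $L_2[0,1]$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Functions are extended by zero outside $[0,1]$. The letters $c$ and $C$ stand for positive absolute constants. The first three of the following conditions are those of \cite{MRS}.
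\begin{enumerate}[\bf(A)]
\item $\E B_sB_t=\langle\Gamma\ind_{[0,s]},\ind_{[0,t]}\rangle$ for a bounded self-adjoint operator $\Gamma$ in $L_2[0,1]$.
\item $g\in L_2[0,1]$ and $g\ne0$.
\item $g=\Gamma h$ for some $h\in L_2[0,1]$.
\item The increments are stationary, that is, $\var(B_t-B_s)$ depends only on $|t-s|$.
\end{enumerate}
Put $\|f\|_\Gamma^2=\langle\Gamma f,f\rangle=\var\int_0^1f\,dB$ and $U_sf(t)=f(t-s)$. By polarization and density of step functions, (A) and (D) imply
\begin{equation}\label{shift}
\langle\Gamma U_sf,U_sk\rangle=\langle\Gamma f,k\rangle\quad\text{if $f$ and $k$ are supported in }[0,1-s].
\end{equation}

Let $\xi=\int_0^1h\,dB$ and $I=\var\xi=\langle g,h\rangle>0$. By \cite[Theorem~2]{MRS}, the continuous-time MLE is
\[
\hat\theta=I^{-1}\int_0^1h\,dX=\theta+\xi/I .
\]

An \emph{$N$-point design} is a set $\tau\subset(0,1]$ with $N$ elements. Let $V_\tau$ be the span of $\ind_{[0,t]}$, $t\in\tau$. Put $\xi_\tau=\E(\xi\mid B_t,\,t\in\tau)$, $I_\tau=\var\xi_\tau$ and
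\[
D(\tau)=I-I_\tau=\min_{v\in V_\tau}\|h-v\|_\Gamma^2 .
\]
Since $\E\xi B_t=G(t)$, the normal correlation theorem shows that the MLE based on $X_t$, $t\in\tau$, is $\hat\theta_\tau=\theta+\xi_\tau/I_\tau$. It is defined whenever $G$ does not vanish on all of $\tau$. From $\E\xi\xi_\tau=I_\tau$ we get
\begin{equation}\label{risk}
r(\tau):=\E(\hat\theta_\tau-\hat\theta)^2=\var\hat\theta_\tau-\var\hat\theta=\frac{D(\tau)}{I\,I_\tau},
\qquad
\var(\hat\theta\mid X_t,\,t\in\tau)=\frac{D(\tau)}{I^2}.
\end{equation}

For $\tau=\{1/N,2/N,\dots,1\}$ we write $\hat\theta^{(N)}$, $V_N$, $\xi_N$, $I_N$, $D_N$ and $r_N$. Let $P_N$ be the $L_2$-orthogonal projection onto $V_N$, and let
\[
e_N(f)=\|f-P_Nf\|.
\]
By the Poincar\'e inequality, $e_N(f)\le\|f'\|/(\pi N)$ for absolutely continuous $f$. Note that $D_N\le\|\Gamma\|e_N(h)^2\to0$. Thus $I_N\to I$, and $r_N\le2D_N/I^2$ for large $N$.

\section{Rate of convergence of the discrete-time estimator}\label{s:rate}

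\begin{theorem}[Upper bound for equidistant observations]\label{t:up}
Let {\rm(A)--(D)} hold.
\begin{enumerate}
\item If $\sum_n n\,e_{2^n}(g)<\infty$, in particular if $G(t)=t$, then $r_N=o(\log^{-2}N)$, and for some $N_0$
\[
\sum_{N\ge N_0}\frac{\log N}{N}\,\sup_{K\ge N}r_K<\infty .
\]
\item If $e_N(g)=O(1/\log N)$, then $\hat\theta^{(N)}\to\hat\theta$ almost surely as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bar D_n=\sup_{N\ge8^n}D_N$. Proposition~\ref{p:up} in Appendix~\ref{a:up} provides a summable sequence $\beta_l\ge0$ such that
\begin{equation}\label{keyup}
\bar D_n\le2e_{2^n}(g)\,e_{2^n}(h)+\frac1{n^2}\sum_{l=n}^{2n-1}\beta_l,\qquad n\ge1 .
\end{equation}
Since $\sum_{(l+1)/2\le n\le l}1/n\le1$, the hypothesis of statement~1 gives $\sum n\bar D_n<\infty$. This implies the convergence of the required series, because $\sum_{8^n\le N<8^{n+1}}\log N/N\le Cn$. As $\bar D_n$ is nonincreasing, it also implies $n^2\bar D_n\to0$.

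Under the hypothesis of statement~2, inequality \eqref{keyup} and $e_{2^n}(h)\to0$ give $r_N=o(1/\log N)$. The variable $\hat\theta^{(N)}-\hat\theta$ is centered Gaussian. Hence for each $\varepsilon>0$ we have $\mathsf P(|\hat\theta^{(N)}-\hat\theta|>\varepsilon)\le N^{-2}$ for large $N$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{theorem}[Lower bound for arbitrary observation times]\label{t:low}
Let $(\rho_N)_{N\ge1}$ be a positive nonincreasing sequence such that
\begin{equation}\label{test}
\sum_{N=1}^\infty\frac{\rho_N\log N}{N}<\infty .
\end{equation}
Then there is a noise satisfying {\rm(A)--(D)} with $G(t)=t$ such that, for every $N$, every $N$-point design $\tau$ and every measurable function $S$ of $(X_t)_{t\in\tau}$,
\[
\E(S-\hat\theta)^2\ge\rho_N .
\]
In particular, $\var\hat\theta_\tau-\var\hat\theta\ge\rho_N$.
\end{theorem}

\begin{proof}
Put $\mu_i=\rho_{16^{i-2}}$ for $i\ge2$. Then $\sum i\mu_i<\infty$ by \eqref{test} and monotonicity. The sequence $s_n=\sum_{i\ge\max(2,n/2)}\mu_i$, $n\ge0$, is nonincreasing and summable, and $s_n\ge n\mu_n/2$ for $n\ge2$. Define $b_n>0$ by $b_0=1$ and $b_{n+1}^2=\max(s_{n+1}/s_0,\,b_n^2/4)$. Then $b_n^2\ge s_n/s_0$ and $b_{n+1}^2\le s_{n+1}/s_0+b_n^2/4$, whence
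\begin{equation}\label{b}
b_0=1,\qquad b_n/2\le b_{n+1}\le b_n,\qquad\sum_nb_n^2<\infty .
\end{equation}
For any such sequence, Proposition~\ref{p:low} in Appendix~\ref{a:low} gives a noise with $I=1$ and $D(\tau)\ge cb_n^2/n$ whenever $N<16^{n-1}$. Choose $n\ge2$ with $16^{n-2}\le N<16^{n-1}$. Then
\[
D(\tau)\ge\frac{c\mu_n}{2s_0}\ge\frac{c\rho_N}{2s_0}.
\]
By \eqref{risk}, $\E(S-\hat\theta)^2\ge D(\tau)/I^2$. Replacing $B$ by $\sigma B$ multiplies $D(\tau)/I^2$ by $\sigma^2$, so it remains to take $\sigma^2=2s_0/c$.
\end{proof}

\begin{corollary}[Exact worst-case rate]
Consider the models with $G(t)=t$ that satisfy {\rm(A)--(D)}. For a positive nonincreasing sequence $(\rho_N)$ the following statements are equivalent:
\begin{enumerate}
\item condition \eqref{test} holds;
\item in some model, $r(\tau)\ge\rho_N$ for all $N$ and all $N$-point designs $\tau$;
\item in some model, $r_N\ge\rho_N$ for all large $N$.
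\end{enumerate}
Moreover, for any positive $\varepsilon_N\to0$ there is a model in which $\inf_{\#\tau=N}r(\tau)\ge\varepsilon_N\log^{-2}N$ for infinitely many $N$.
\end{corollary}

\begin{proof}
The equivalence follows from Theorems~\ref{t:up} and~\ref{t:low}. For the last claim, choose $2\le N_1<N_2<\dots$ with $\sum\varepsilon_{N_k}<\infty$. The sequence $\rho_N=\sum_{k:N_k\ge N}\varepsilon_{N_k}\log^{-2}N_k$ satisfies \eqref{test}.
\end{proof}

\begin{remark}
For example, $(\log N)^{-2}(\log\log N)^{-a}$ is a lower bound for all large $N$ in some model exactly when $a>1$. This gives the sample sizes stated in the introduction.
\end{remark}

\begin{remark}
The paper \cite{AJS} considers a narrower class, in which $\Gamma$ is a convolution with an integrable kernel, possibly plus the identity. Theorem~\ref{t:up} covers this class. We do not claim that the noises of Theorem~\ref{t:low} belong to it.
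\end{remark}

\section{Application to models with various noises and drifts}\label{s:app}

\subsection{The models with fractional Brownian motions}

For the following noises, conditions (A)--(C) are verified in \cite[Section~4]{MRS}, and (D) is evident. So Theorem~\ref{t:up} applies.

\begin{corollary}
Let $G(t)=t$. Let $B$ be $B^H$ or $W+B^H$ with $H\in(\frac12,1)$, or $B^{H_1}+B^{H_2}$ with $H_1\in(\frac12,\frac34]$ and $H_2\in(H_1,1)$, the summands being independent. Then $\hat\theta^{(N)}\to\hat\theta$ almost surely as $N\to\infty$.
\end{corollary}

For a particular noise the rate can be much better than logarithmic. The weight $h$ for $B^H$ belongs to $L_p$ for some $p>2$, and any such strengthening of (C) already gives a power rate. We make no claim that the power below is optimal.

\begin{proposition}
Let {\rm(A)--(D)} hold with $G(t)=t$ and $h\in L_p[0,1]$, $2<p<\infty$. Then $r_N=O(N^{-2(p-2)/(3p-2)})$.
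\end{proposition}

\begin{proof}
For $0<s<\frac12$ put $f=h\ind_{[s,1-s]}$. By H\"older's inequality, $\delta:=\|h-f\|_\Gamma=O(s^{1/2-1/p})$. Let $0\le x\le s$ and $d=f-U_xf$. The function $d-U_{-x}d$ is supported in $[0,1]$ and has zero integral. Since $\Gamma h=1$, relation \eqref{shift} yields
\[
\|d\|_\Gamma^2=\langle\Gamma f,d-U_{-x}d\rangle=\langle\Gamma(f-h),d-U_{-x}d\rangle\le2\delta\|d\|_\Gamma .
\]
Hence $v=s^{-1}\int_0^sU_xf\,dx$ satisfies $\|h-v\|_\Gamma\le3\delta$. Also $\|v'\|\le2\|h\|/s$. Therefore $D_N\le\|h-P_Nv\|_\Gamma^2=O(s^{1-2/p}+(sN)^{-2})$. Take $s=N^{-2p/(3p-2)}$.
\end{proof}

\subsection{The model with irregular drift}

The condition $e_N(g)=O(1/\log N)$ in Theorem~\ref{t:up} cannot be weakened. Our argument is in the spirit of Rudin's example for Riemann sums \cite{Rudin64} and Bourgain's entropy method \cite{Bourgain}. It uses two facts on centered jointly Gaussian variables \cite[Chapter~3]{LT}. If $m$ such variables have mutual $L_2$-distances at least $\delta$, then their maximum has expectation at least $c\delta\sqrt{\log m}$ (Sudakov). If a sequence of them is bounded with positive probability, then the supremum of their moduli is integrable (Landau--Shepp, Fernique).

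\begin{proposition}\label{p:div}
Let $1\le L_N\to\infty$. There is a model satisfying {\rm(A)--(D)} in which $|g-1|\le\frac12$, $e_N(g)=O(L_N/\log N)$, and $\sup_N|\hat\theta^{(N)}|=\infty$ almost surely.
\end{proposition}

\begin{proof}
Put $m_0=0$ and $\varepsilon_k=16^k/\log m_k$ for $k\ge1$. Choose the integers $m_k>m_{k-1}^2$ successively and so large that $\varepsilon_1\le\frac14$, $\varepsilon_{k+1}\le\varepsilon_k/(k+1)$, and $\varepsilon_k\le L_N/\log N$ for $2\le N\le m_k^2$. Let $\gamma_0=1$, and let $\gamma_n=\varepsilon_k$ for $2m_{k-1}<|n|\le2m_k$. Define the noise by
\[
\Gamma e^{2\pi int}=\gamma_ne^{2\pi int},\qquad n\in\mathbb Z.
\]
It is nondegenerate and satisfies (A) and (D). With $f_k(t)=\sqrt2\cos2\pi m_kt$, put
\[
h=1+\sum_{k\ge1}2^{-k}f_k,\qquad g=\Gamma h=1+\sum_{k\ge1}2^{-k}\varepsilon_kf_k .
\]
Then $|g-1|\le\frac12$. Since $e_N(f_k)\le\min(1,2m_k/N)$, separating the cases $N\le m_k^2$ and $N>m_k^2$ gives $e_N(g)\le L_N/\log N+2N^{-1/2}$.

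The variables $\eta_n=\gamma_n^{-1/2}\int_0^1\sqrt2\cos(2\pi nt)\,dB_t$, $n\ge1$, are independent and standard normal. Fix $m=m_k$ and $2m<N\le3m$. The step functions $\sum_{l=0}^{N-1}e^{2\pi ijl/N}\ind_{[l/N,(l+1)/N)}$, $0\le j<N$, form a basis of the complexification of $V_N$. The Fourier coefficients of the $j$th function are supported on $n\equiv j\pmod N$, and for $j\ne0$ they are proportional to $1/n$ there. So this basis is $\Gamma$-orthogonal. Projecting $e^{2\pi imt}$ and taking real parts, we obtain
\[
\E(\eta_m\mid B_{1/N},\dots,B_1)=\frac1{\kappa_N}\sum_{n\equiv m\ (N)}\frac mn\sqrt{\frac{\gamma_n}{\gamma_m}}\,\eta_{|n|},
\qquad
\kappa_N=\sum_{n\equiv m\ (N)}\frac{m^2\gamma_n}{n^2\gamma_m}\le\frac{\pi^2}4 .
\]
The coefficient of $\eta_{N-m}$ has modulus at least $\frac16$, and this variable does not occur when $N$ is replaced by a larger number. Hence these $m$ conditional expectations have mutual distances at least $\frac16$.

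The $k$th term of the series for $h$ contributes $\delta_k\eta_m$ to $\xi$, where $\delta_k=2^{-k}\sqrt{\varepsilon_k}=2^k/\sqrt{\log m}$. The later terms contribute a variable of norm $o(\delta_k)$. The contribution of the earlier terms differs from its conditional expectation by at most $2m_{k-1}/N=o(\delta_k)$ in $L_2$. Thus, for large $k$, the variables $\xi_N$, $2m<N\le3m$, have mutual distances at least $\delta_k/7$.

Consequently $\E\sup_N|\xi_N|\ge c2^k$ for all large $k$, and so $\sup_N|\xi_N|=\infty$ almost surely. Finally, $|\hat\theta^{(N)}-\theta|\ge|\xi_N|/I$.
\end{proof}

\subsection{The model with linear drift and non-stationary increments}

\begin{proposition}
There is a model with $G(t)=t$ that satisfies {\rm(A)--(C)} and in which $\sup_N|\hat\theta^{(N)}|=\infty$ almost surely.
\end{proposition}

\begin{proof}
Take a model from Proposition~\ref{p:div} and multiply the observations by $q(t)=t/G(t)$. The new process is $\theta t+q(t)B_t$, and the discrete-time estimators are unchanged. The functions $q$ and $1/q$ are bounded, and their derivatives are $O(1/t)$. By Hardy's inequality, the operator
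\[
Af(t)=\frac{d}{dt}\Bigl(q(t)\int_0^tf(s)\,ds\Bigr)
\]
is bounded in $L_2[0,1]$. So is its inverse, which is given by the same formula with $1/q$. Since $A^*\ind_{[0,t]}=q(t)\ind_{[0,t]}$, the new noise satisfies (A) with the operator $A\Gamma A^*$. This operator maps $(A^*)^{-1}h$ to $Ag=1$, which proves (C).
\end{proof}

\appendix

\section{Covariance operator in the Haar basis}\label{a:up}

Put $Q_0=P_1$ and $Q_j=P_{2^j}-P_{2^{j-1}}$ for $j\ge1$.

\begin{lemma}\label{l:haar}
Under {\rm(A)} and {\rm(D)}, $\|Q_j\Gamma Q_i\|\le3\|\Gamma\|\,2^{-|i-j|/2}$.
\end{lemma}

\begin{proof}
It suffices to consider $i<j$. Let $f\in V_{2^i}$, let $k$ lie in the range of $Q_j$, and put $s=2^{-j}$. Then $k=k_0-U_sk_0$, where $k_0$ is the restriction of $k$ to the left halves of the dyadic intervals of length $2s$. With $f^+=U_{-s}(f\ind_{[s,1]})$, relation \eqref{shift} gives
\[
\langle\Gamma f,k\rangle=\langle\Gamma(f-f^+),k_0\rangle-\langle\Gamma(f\ind_{[0,s)}),U_sk_0\rangle .
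\]
Let $f_1,\dots,f_{2^i}$ be the successive values of $f$, and let $f_{2^i+1}=0$. Then
\[
\|f-f^+\|^2=s\sum_l(f_l-f_{l+1})^2\le4s2^i\|f\|^2,\qquad\|f\ind_{[0,s)}\|^2\le s2^i\|f\|^2 .
\]
Since $\|k_0\|\le\|k\|$, the lemma follows.
\end{proof}

\begin{proposition}\label{p:up}
Under {\rm(A)--(D)}, inequality \eqref{keyup} holds with some $\beta_l\ge0$ such that $\sum_l\beta_l\le C\|\Gamma\|\|h\|^2$.
\end{proposition}

\begin{proof}
Put $h_j=Q_jh$, $\Gamma_{ij}=\langle\Gamma h_i,h_j\rangle$ and $d_l=\sum_{i\le l<j}(j-i)|\Gamma_{ij}|$. By Lemma~\ref{l:haar} and the Cauchy--Schwarz inequality, the array $(\Gamma_{ij})$ is absolutely summable, and
\[
\sum_ld_l=\sum_{i<j}(j-i)^2|\Gamma_{ij}|\le3\|\Gamma\|\|h\|^2\sum_{k\ge1}k^22^{-k/2}.
\]

We cut off the Haar series of $h$ gradually. Let $x_j=0$ for $j\le n$, $x_j=(j-n)/n$ for $n\le j\le2n$, and $x_j=1$ for $j\ge2n$. Put $f=\sum_jx_jh_j$. Using $2x_ix_j=x_i^2+x_j^2-(x_i-x_j)^2$ and $\sum_i\Gamma_{ij}=\langle g,h_j\rangle$, we get
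\[
\|f\|_\Gamma^2=\sum_jx_j^2\langle Q_jg,h_j\rangle-\sum_{i<j}(x_j-x_i)^2\Gamma_{ij}.
\]
The first sum involves only $j>n$. In the second, $(x_j-x_i)^2\le(j-i)\sum_{l=i}^{j-1}(x_{l+1}-x_l)^2$. Therefore
\[
\|f\|_\Gamma^2\le e_{2^n}(g)\,e_{2^n}(h)+n^{-2}\sum_{l=n}^{2n-1}d_l .
\]

The function $v=h-f$ belongs to $V_{4^n}$, and $\|v\|\le\|h\|$. Denote its successive values by $v_k$, and let $N\ge8^n$. The interior of each cell of the $N$-grid contains at most one jump of $v$. Hence
\[
e_N(v)^2\le\frac1{4N}\sum_k(v_{k+1}-v_k)^2\le\frac{4^n}N\|v\|^2\le2^{-n}\|h\|^2 .
\]
It follows that $D_N\le\|h-P_Nv\|_\Gamma^2\le2\|f\|_\Gamma^2+2^{1-n}\|\Gamma\|\|h\|^2$. Take $\beta_l=2d_l+l^22^{1-l}\|\Gamma\|\|h\|^2$.
\end{proof}

\section{Construction of the noise for the lower bound}\label{a:low}

Here we prove the statement on which Theorem~\ref{t:low} rests.

\begin{proposition}\label{p:low}
Let $(b_j)$ satisfy \eqref{b}. There is a noise satisfying {\rm(A)--(D)} with $G(t)=t$ and $I=1$ such that $D(\tau)\ge cb_n^2/n$ for every $n\ge2$ and every design with fewer than $16^{n-1}$ points.
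\end{proposition}

We choose the weight first and the noise afterwards. The weight has a part that oscillates at all scales throughout an interval, which a step function with few jumps cannot imitate. It also has singularities at the endpoints, which keep the zeros of its Fourier transform real. These zeros, together with the origin, will be the frequencies of the noise. We write $\widehat f(z)=\int_0^1f(t)e^{izt}\,dt$.

\subsection{The weight function}

Put $y_j=16^j$ and $a_j=4^jb_j$, so that $2a_j\le a_{j+1}\le4a_j$. For $z\in\mathbb C$ let $a(z)=a_j$, where $j\ge0$ is the least integer with $|z|\le y_j$. Summing two geometric series, we get
\begin{equation}\label{geom}
\sum_{j\ge0}a_j\min(1,|z|/y_j)\le Ca(z).
\end{equation}

The Rudin--Shapiro signs $\sigma_0,\sigma_1,\ldots\in\{-1,1\}$ satisfy
\[
\Bigl|\sum_{k<2^m}\sigma_k\zeta^k\Bigr|\le2^{(m+1)/2},\qquad|\zeta|\le1,\quad m\ge0,
\]
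see \cite{Rudin59}. For $j\ge1$ and $0\le k<y_j/8$ put $J_{j,k}=[2k/y_j,(2k+2)/y_j)$. For each $j$ these intervals partition $[0,\frac14)$. Let $\psi_j$ equal $\sigma_k$ on the left half of $J_{j,k}$, $-\sigma_k$ on its right half, and $0$ outside $[0,\frac14)$. Define
\[
w=\sum_{j\ge1}a_j\ind_{[0,1/y_j)}+\frac12\sum_{j\ge1}b_j\psi_j,\qquad u(t)=1+w(t)+w(1-t),\quad t\in[0,1].
\]
The first series is at most $2a_j$ on $[1/y_{j+1},1/y_j)$, so its squared norm is at most $4\sum b_j^2$. The terms of the second series are orthogonal. Hence $u\in L_2[0,1]$. Moreover, $\widehat u(0)=1+2\sum_{j\ge1}a_j/y_j\in[1,2]$.

\subsection{Zeros of the Fourier transform}

Put $M(z)=1-iz\widehat w(z)$ and $\Theta(z)=e^{iz}M(-z)/M(z)$. The definition of $u$ gives
\begin{equation}\label{fact}
-iz\widehat u(z)=M(z)-e^{iz}M(-z)=M(z)\bigl(1-\Theta(z)\bigr).
\end{equation}

\begin{lemma}\label{l:M}
For $\im z\ge0$,
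\[
ca(z)\le|M(z)|\le Ca(z),\qquad|\Theta(z)|\le e^{-3\im z/4}.
\]
On the real line, $\Theta=e^{i\varphi}$ with a smooth real function $\varphi$ such that $\frac34\le\varphi'\le C$.
\end{lemma}

\begin{proof}
Let $\zeta_j=e^{iz/y_j}$. Termwise integration yields
\[
M(z)=1+\sum_{j\ge1}a_j\bigl[(1-\zeta_j)+(1-\zeta_j)^2R_j(z)\bigr],\qquad
R_j(z)=\frac1{2\cdot4^j}\sum_{k<y_j/8}\sigma_k\zeta_j^{2k}.
\]
Let $\im z\ge0$. Then $|\zeta_j|\le1$, so $|R_j|\le\frac14$ and $\re(1-\zeta_j)\ge\frac12|1-\zeta_j|^2$. Hence
\[
\re M(z)\ge1+\frac14\sum_{j\ge1}a_j|1-\zeta_j|^2\ge ca(z).
\]
The last inequality is trivial for $|z|\le1$. For $|z|>1$ it follows from the term with $\frac1{16}<|z|/y_j\le1$. The upper bound for $|M|$ follows from $|1-\zeta_j|\le\min(2,|z|/y_j)$ and \eqref{geom}.

The function $R_j$ has exponential type at most $\frac14$. By Bernstein's inequality, $|R_j'|\le\frac1{16}$ on $\R$. Therefore
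\begin{equation}\label{der}
|M'(x)|\le C\sum_{j\ge1}a_j\bigl(y_j^{-1}+|1-\zeta_j|\bigr)\le Ca(x),\qquad x\in\R .
\end{equation}

Since $w$ is supported in $[0,\frac14]$, the function $e^{-3iz/4}\Theta(z)=e^{iz/4}M(-z)/M(z)$ is analytic and $O(1+|z|)$ in the closed upper half-plane. It has modulus one on $\R$, because $M(-x)=\overline{M(x)}$. By the Phragm\'en--Lindel\"of principle it is bounded by one, which is the required bound for $\Theta$. The Cauchy--Riemann equations now give
\[
\varphi'(x)=-\partial_y\log|\Theta(x+iy)|\big|_{y=0}\ge\tfrac34.
\]
Finally, $\varphi'=1-2\im(M'/M)\le C$ by \eqref{der}.
\end{proof}

Let $\Lambda=\{x\in\R:\Theta(x)=1\}$. This set is symmetric and contains $0$. By Lemma~\ref{l:M}, its points are at distance at least $c$ from each other. By \eqref{fact}, $\widehat u$ vanishes on $\Lambda\setminus\{0\}$ and has no zeros in the open upper half-plane.

We use the following theorem, see \cite[Theorem~22]{dB} and \cite{Clark}. Here $\mathcal H^2$ is the Hardy space of the upper half-plane.

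\begin{quote}\itshape
Let $\Theta$ be an inner function in the upper half-plane that is meromorphic in $\mathbb C$. Write $\Theta=e^{i\varphi}$ on $\R$ and $\Lambda=\{x\in\R:\Theta(x)=1\}$. If $\Theta$ is not constant and $1-\Theta\notin L_2(\R)$, then every $F\in\mathcal H^2\ominus\Theta\mathcal H^2$ satisfies
\[
\frac{F(z)}{1-\Theta(z)}=\sum_{\lambda\in\Lambda}\frac{iF(\lambda)}{\varphi'(\lambda)(z-\lambda)}\quad(\im z>0),
\qquad
\int_\R|F|^2dx=2\pi\sum_{\lambda\in\Lambda}\frac{|F(\lambda)|^2}{\varphi'(\lambda)}.
\]
\end{quote}

Our $\Theta$ satisfies these hypotheses by Lemma~\ref{l:M}. In particular, $1-\Theta\notin L_2(\R)$ because $\frac34\le\varphi'\le C$. Let $f\in L_2[0,1]$ and $F=\widehat f/M$. Since $1/M$ is bounded and analytic in the upper half-plane, both $F$ and $\Theta\overline F=e^{ix}\overline{\widehat f(x)}/M(x)$ belong to $\mathcal H^2$. This means that $F\in\mathcal H^2\ominus\Theta\mathcal H^2$. Taking \eqref{fact} and Lemma~\ref{l:M} into account, we obtain
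\begin{gather}
\frac{\widehat f(iy)}{\widehat u(iy)}=\sum_{\lambda\in\Lambda}\frac{iy\,\widehat f(\lambda)}{M(\lambda)\varphi'(\lambda)(iy-\lambda)},\qquad y>0,\label{interp}\\
\int_\R\frac{|\widehat f(x)|^2}{a(x)^2}\,dx\le C\sum_{\lambda\in\Lambda}\frac{|\widehat f(\lambda)|^2}{a(\lambda)^2}.\label{samp}
\end{gather}

\subsection{The noise}

With independent standard normal variables $\eta_\lambda$ and $\eta'_\lambda$, put
\[
B_t=\eta_0t+\sqrt2\sum_{\lambda\in\Lambda,\ \lambda>0}\frac{\eta_\lambda\sin\lambda t+\eta'_\lambda(1-\cos\lambda t)}{\lambda}.
\]
This process has stationary increments, and its covariance form is
\[
\|f\|_\Gamma^2=\sum_{\lambda\in\Lambda}|\widehat f(\lambda)|^2 .
\]
Since $\Lambda$ is separated, the Plancherel--P\'olya inequality \cite[Chapter~2]{Young} bounds this sum by $C\|f\|^2$. Thus (A) holds. By \eqref{samp}, the sum vanishes only for $f=0$, so the finite-dimensional distributions on $(0,1]$ are nonsingular.

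As $\widehat u=0$ on $\Lambda\setminus\{0\}$, we have $\langle\Gamma u,f\rangle=\widehat u(0)\int_0^1f\,dt$ for all $f$. Hence (C) holds with $g=1$ and $h=u/\widehat u(0)$. In particular, $I=\langle1,h\rangle=1$.

\subsection{The proof of the lower bound}

Let $\#\tau<16^{n-1}$ and $v\in V_\tau$. Put
\[
f=u-v,\qquad y=y_n,\qquad\alpha=\widehat f(iy)/\widehat u(iy)\in\R .
\]
We show that if $\|f\|_\Gamma$ were too small, then $\alpha$ would be close to both $0$ and $1$.

\emph{Step 1. The bound for $\alpha$.} At most $Cy_j$ points of $\Lambda$ satisfy $a(\lambda)=a_j$, and $y_j/a_j^2=b_j^{-2}$. By \eqref{interp}, Lemma~\ref{l:M} and the Cauchy--Schwarz inequality,
\[
\alpha^2\le C\|f\|_\Gamma^2\sum_{\lambda\in\Lambda}\frac{y^2}{(y^2+\lambda^2)a(\lambda)^2}
\le C\|f\|_\Gamma^2\sum_{j\ge0}\frac{\min(1,256^{\,n-j})}{b_j^2}.
\]
By \eqref{b}, $b_j\ge b_n$ for $j\le n$ and $b_j\ge2^{n-j}b_n$ for $j>n$. Hence
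\begin{equation}\label{a0}
|\alpha|\le C\sqrt n\,\|f\|_\Gamma/b_n .
\end{equation}

\emph{Step 2. The bound for $f_1=f-\alpha u$.} We have $\widehat f_1(iy)=0$, so the function $\int_0^te^{y(t-s)}f_1(s)\,ds$ vanishes at $t=0$ and at $t=1$. Its derivative therefore belongs to $L_2[0,1]$ and has Fourier transform $z\widehat f_1(z)/(z-iy)$. Apply \eqref{samp} to this derivative, and put
\[
\omega(x)=\frac{x^2}{(x^2+y^2)a(x)^2}.
\]
Since $\omega(0)=0$ and $\widehat f_1=\widehat f$ on $\Lambda\setminus\{0\}$, we get
\[
\int_\R|\widehat f_1|^2\omega\,dx\le C\|f\|_\Gamma^2\sup_x\omega(x).
\]
The inequalities $2a_j\le a_{j+1}\le4a_j$ give $a_n|x|/y\le a(x)\le a_n$ for $|x|\le y$, and $a_n\le a(x)\le4a_n\sqrt{|x|/y}$ for $|x|>y$. Thus
\[
\omega(x)\le a_n^{-2},\qquad\frac1{\omega(x)}\le Ca_n^2\Bigl(\frac{x^2}{y^2}+\frac{y^2}{x^2}\Bigr).
\]
Let $\chi$ be a Lipschitz function on $\R$, supported in $[0,1]$ and having zero integral, and let $\chi_1(t)=\int_0^t\chi(s)\,ds$. By Plancherel's theorem and the Cauchy--Schwarz inequality,
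\begin{equation}\label{dual}
\langle f_1,\chi\rangle^2\le C\|f\|_\Gamma^2\bigl(y^{-2}\|\chi'\|^2+y^2\|\chi_1\|^2\bigr).
\end{equation}

\emph{Step 3. The bound for $1-\alpha$.} Let $\mathcal K$ be the set of those $k$, $1\le k<y/8$, for which the interior of $J_{n,k}$ contains no point of $\tau$. Then $\#\mathcal K\ge y/8-1-\#\tau\ge y/16$. Put
\[
\chi(t)=\sum_{k\in\mathcal K}\sigma_k\sin(\pi yt)\,\ind_{J_{n,k}}(t).
\]
This function is Lipschitz and has zero integral over each $J_{n,k}$. Moreover, $|\chi'|\le\pi y$ and $|\chi_1|\le2/(\pi y)$. So \eqref{dual} gives $|\langle f_1,\chi\rangle|\le C\|f\|_\Gamma$. Since $v$ is constant almost everywhere on each $J_{n,k}$, $k\in\mathcal K$, we have $\langle v,\chi\rangle=0$. As $f_1=(1-\alpha)u-v$, it follows that
\[
|1-\alpha|\,|\langle u,\chi\rangle|\le C\|f\|_\Gamma .
\]

It remains to estimate $\langle u,\chi\rangle$. Fix $J=J_{n,k}$ with $k\in\mathcal K$. The function $w(1-t)$ vanishes on $J$. All the indicators $\ind_{[0,1/y_j)}$ are constant on $J$ because $k\ge1$, and so are the functions $\psi_j$ with $j<n$. Thus only the terms $\frac12b_j\psi_j$ with $j\ge n$ contribute to $\int_Ju\chi\,dt$.

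For $j=n$ we have $\int_J\psi_n\chi\,dt=\int_J|\sin\pi yt|\,dt=4/(\pi y)$. For $j>n$, the primitive of $\psi_j$ is bounded by $1/y_j$, and $\int_J|\chi'|\,dt=4$. Integration by parts gives $|\int_J\psi_j\chi\,dt|\le4/y_j$. Since $b_j\le b_n$ for these $j$,
\[
\int_Ju\chi\,dt\ge\frac{b_n}2\Bigl(\frac4{\pi y}-\frac4{15y}\Bigr)\ge\frac{b_n}{2y}.
\]
Summing over $k\in\mathcal K$, we get $\langle u,\chi\rangle\ge b_n/32$. Therefore
\begin{equation}\label{a1}
|1-\alpha|\le C\|f\|_\Gamma/b_n .
\end{equation}

Adding \eqref{a0} and \eqref{a1}, we obtain $1\le C\sqrt n\,\|u-v\|_\Gamma/b_n$ for every $v\in V_\tau$. Hence
\[
D(\tau)=\widehat u(0)^{-2}\min_{v\in V_\tau}\|u-v\|_\Gamma^2\ge\frac{cb_n^2}{n},
\]
and Proposition~\ref{p:low} is proved.\qed

\end{document}
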